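# SMOOTHING SPLINE CHAIN MODELS: GENERIC IDENTIFICATION OF DIRECTION FROM ROUGHNESS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Conditional independence determines a directed acyclic graph only up to Markov equivalence. This article shows that the fine structure of a density can determine the graph itself. Suppose that the conditional densities are logistic transforms of independent Gaussian fields with tensor product spline covariances, with a main effect for each variable and a nonparametric interaction for each arrow. Then one rule, which needs only an upper bound on the spline orders, recovers the graph from the joint density with probability one. This holds even when the competing models all have full support. The rule rests on a deterministic identity that also covers regression splines with distinct knots.

If each variable enters its own conditional density at least as roughly as it enters those of its children, the graph has an explicit strongly consistent estimate. If moreover all pairwise terms are included, the back-door criterion for covariates that are not descendants of the treatment can be checked from the observed margin, despite hidden variables. For two variables and periodic spline covariances, direction is almost surely identifiable if and only if the order of the interaction exceeds that of the main effects by at most one half.

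*Key words and phrases:* ANOVA decomposition, causal direction, conditional distribution, confounding, graphical model, quadratic variation, tensor product spline.

## 1. Introduction

Let $X=(X_v)_{v\in V}$ have a positive continuous density on the cube $[0,1]^V$, generated along a directed acyclic graph $G$:

$$f(x)=\prod_{v\in V}f(x_v|x_{pa(v)}),\qquad f(x_v|x_{pa(v)})=\frac{e^{g_v(x_v,x_{pa(v)})}}{\int_0^1e^{g_v(y,x_{pa(v)})}dy}.\tag{1.1}$$

Here $pa(v)$ denotes the parents of $v$, and $ch(v)$ will denote its children. The problem is to find $G$ from $f$, or from independent observations of $X$.

Gu (1995) constructed the functions $g_v$ from tensor product splines. He proposed chains of such conditional densities as nonparametric graphical models, and left open the inference of their structure. One obstacle is that conditional independence cannot separate Markov equivalent graphs (Verma and Pearl (1990)). Indeed, every positive continuous density has the form (1.1) for every complete $G$.

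We use a different feature of $f$. Along the axis of $x_v$, regress the fine increments of the joint log density on those of the marginal log density of $X_v$. The joint increments come from $g_v$ and from the $g_c$ of the children, whereas the marginal increments come from $g_v$ alone. If the increments of different $g$'s are uncorrelated, the children drop out of the limiting slope. *The slope is then a function of the parents of $v$ only.* When each parent modulates the roughness of $g_v$, the slope generically depends on all of them.

Theorems 2.1 and 2.2 prove this for deterministic functions. Theorem 2.3 applies it to the Bayes model of smoothing splines (Wahba (1990)), where the $g_v$ are independent Gaussian fields with the spline kernels as covariances. Provided that main effects are present and each arrow carries a nonparametric interaction, the whole graph is determined almost surely. No knowledge of the smoothing parameters, side conditions or other ANOVA terms is needed.

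Most earlier results beyond Markov equivalence restrict the form of the conditional laws. Examples are linear non-Gaussian models (Shimizu et al. (2006)), additive noise (Peters et al. (2014)), post-nonlinear models (Zhang and Hyvärinen (2009)), and conditionally parametric families (Bodik and Chavez-Demoulin (2023), Mishra and Mitra (2026)).

The idea that the factors of (1.1) should be unrelated in the true direction is not ours. It was formalized by Janzing and Schölkopf (2010). Janzing et al. (2012) derived orthogonality criteria from it, chiefly for deterministic relations, and Guo et al. (2023) used it to identify the graph from many environments. Closest to this article, Dhir, Power and van der Wilk (2024) show that independent priors can favor one of two Markov equivalent graphs, with an error governed by the overlap of the marginal likelihoods. We know of no earlier proof that the error vanishes, from a single independent sample, for such priors on continuous densities with a common full support. Our check for confounding is related to that of Caetano (2015), who uses a discontinuity at a bunching point. Our main tool, quadratic variation of higher differences, is classical; see Istas and Lang (1997).

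Section 2 contains the identification theory and examples. Section 3 gives a consistent estimate. Section 4 treats hidden variables and finds the exact boundary of identifiability in a bivariate model. Section 5 discusses limitations. Three lemmas are proved in the Appendix.

## 2. Identification of the Graph

Fix an integer $r\ge1$, and let $h\to0$ through the values $2^{-j}$. Put

$$\Delta F(t)=\sum_{i=0}^r(-1)^{r-i}\binom riF(t+ih),\qquad D_hF(t)=\int_0^1\Delta F(t+sh)\,ds.$$

Such differences are integrated over $[0,1-(r+1)h]$, with $L_2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Hölder space $C^\gamma$ consists of functions whose derivative of order $k=\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-k$. In particular, $C^1$ means Lipschitz. The letter $\delta$ denotes a positive constant that may change.

Fix a vertex $v$ and write $x=(t,z)$, where $t=x_v$. For a probability measure $\lambda$ on the domain of $z$, define

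$$\ell_h^\lambda(t)=\Delta\log\int_0^1\!\!\int f(t+sh,z)\,\lambda(dz)\,ds.$$

We write $\ell_h$ when $\lambda$ is Lebesgue measure, and we identify $z$ with the point mass at $z$. The *slope* at $v$ is

$$\beta_h(\lambda)=\langle\ell_h,\ell_h^\lambda\rangle/\|\ell_h\|^2,\tag{2.1}$$

with $0/0=0$. It is computed from $f$ and $r$ alone.

For a number $\alpha>0$ and $c\in\{v\}\cup ch(v)$, put $W_c(t,z)=h^{-\alpha}D_hg_c(\cdot,z)(t)$. We use four assumptions at $v$.

**Assumption R.1.** There is $0<\gamma\le\alpha$ with $\kappa:=\min(r,\gamma+1,2\gamma)>\alpha$ such that these $g_c(\cdot,z)$ are bounded in $C^\gamma$ uniformly in $z$. Also $\sup_{h,z}\|W_c(\cdot,z)\|<\infty$.

**Assumption R.2.** There are a finite measure $\sigma$ on $[0,1]$ and a continuous function $\Sigma(t,z,z')$, involving only the $pa(v)$ coordinates of $z$ and $z'$, such that

$$\int\phi(t)W_v(t,z)W_v(t,z')\,dt\to\int\phi(t)\Sigma(t,z,z')\,\sigma(dt).$$

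**Assumption R.3.** For each child $c$, $\int\phi(t)W_v(t,z)W_c(t,z')\,dt\to0$.

Both limits are to be uniform in $z,z'$ and in $\phi$ in the unit ball of $C^1$. Let $e(h)$ be the supremum of the errors. The kernel $\bar\Sigma(z,z')=\int\Sigma(t,z,z')\sigma(dt)$ is nonnegative definite.

**Assumption R.4.** $\bar\Sigma\not\equiv0$, and for each parent $u$ there are $z^0,z^1$, differing only in coordinate $u$, with

$$\bar\Sigma(z^0,z^0)-2\bar\Sigma(z^0,z^1)+\bar\Sigma(z^1,z^1)>0.\tag{2.2}$$

R.3 expresses the unrelatedness of different conditional densities. R.4 says that every parent affects the rough part of $g_v$.

**Theorem 2.1.** *Assume R.1–R.3 at $v$. Let $\lambda_t$ be the probability measure proportional to $f(t,z)\lambda(dz)$, and put*

$$q(t,z)=\int\Sigma(t,z,z')f(z'|t)\,dz',\qquad Q(\lambda)=\iint q(t,z)\,\lambda_t(dz)\,\sigma(dt).\tag{2.3}$$

*Then, uniformly in $\lambda$,*

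$$h^{-2\alpha}\langle\ell_h,\ell_h^\lambda\rangle=Q(\lambda)+O(h^\delta+e(h)^\delta).$$

*Let $N$ be the value of $Q$ at Lebesgue measure. If $N>0$, then $\beta_h\to\beta:=Q/N$ uniformly, and $\beta(z)$ depends only on $z_{pa(v)}$.*

**Proof.** The only terms of $\log f$ that involve $t$ are $g_v$ and the log conditional densities of the children. Apply Lemma A.1 to $\log f$, and then to each child's normalizing integral. This gives

$$h^{-\alpha}\ell_h^\lambda(t)=\int\Big\{W_v+\sum_{c\in ch(v)}(W_c-\bar W_c)\Big\}(t,z)\,\lambda_t(dz)+O(h^{\kappa-\alpha}),\tag{2.4}$$

where $\bar W_c$ is the average of $W_c$ over $x_c$ under $f(x_c|x_{pa(c)})$. The densities $d\lambda_t/d\lambda$ are uniformly bounded. By R.1 and Minkowski's inequality, each term of (2.4) is therefore bounded in $L_2$.

When $\lambda$ is Lebesgue measure, $\lambda_t$ is the conditional law given $X_v=t$. Since $v\in pa(c)$, each $W_c-\bar W_c$ has mean zero under it. Hence

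$$h^{-\alpha}\ell_h(t)=\int W_v(t,z')f(z'|t)\,dz'+O(h^{\kappa-\alpha}).\tag{2.5}$$

Multiply (2.4) by (2.5) and integrate in $t$. The remainders contribute $O(h^{\kappa-\alpha})$. Every other term is an average of integrals $\int\phi\,W_v(\cdot,z')W_c(\cdot,z)$, where $\phi$ is a product of conditional densities and is bounded in $C^{\gamma\wedge1}$.

Such a $\phi$ is within $O(\epsilon^{\gamma\wedge1})$ of a function with Lipschitz norm $O(1/\epsilon)$. Taking $\epsilon=(h+e(h))^{1/2}$ extends R.2 and R.3 to these $\phi$, with the stated error. The terms with $c\ne v$ vanish in the limit, and the term with $c=v$ gives $Q(\lambda)$.

Finally, $Q(z)=\int q(t,z)\sigma(dt)$ involves only the parents. ∎

The next theorem shows that a parent is missed only by a coincidence, which a quadratic change in the main effects removes.

**Theorem 2.2.** *Assume R.1–R.4 at $v$, and add $a_cx_c+b_cx_c^2$ to $g_c$ for every $c\in V$. For all $(a,b)$ outside a closed Lebesgue null subset of $\mathbb R^{2|V|}$, one has $N>0$, and the coordinates on which $\beta(z)$ depends are exactly $pa(v)$.*

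**Proof.** The additions change each $W_c$ by $O(h^{r-\alpha})$, so R.1–R.4 persist with the same $\Sigma$ and $\sigma$.

With $\Sigma$ and $\sigma$ fixed, (2.3) defines $N$ and $Q(\lambda)$ for every continuous $g=(g_c)$. These functionals are continuous in the supremum norm. They are real analytic on finite dimensional affine families of $g$, because they are formed from exponentials, integrals, and ratios whose denominators stay away from zero in a complex neighborhood. It thus suffices to show that $N$ and the differences $Q(z^1)-Q(z^0)$ are not identically zero in $(a,b)$.

Fix a point $w$, and add $-L(x_c-w_c)^2$ to $g_c$ for $c\ne v$. Then $f(z|t)\le C\prod_c\mu_c(z_c)$, where $\mu_c$ is the density proportional to $e^{-L(x_c-w_c)^2}$ and $C$ is free of $L$ and $t$. As $L\to\infty$,

$$Q(z)\to\bar\Sigma(z,w),\qquad N\to\bar\Sigma(w,w).$$

The second limit is positive for some $w$. By (2.2), $\bar\Sigma(z^1,w)\ne\bar\Sigma(z^0,w)$ for $w=z^0$ or for $w=z^1$. ∎

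We now turn to random conditional densities. Let $U$ be a centered Gaussian process on $[0,1]$ with covariance $R$, and let $C_h$ be the covariance of $h^{-\alpha}D_hU$. For $0<\alpha<r$, say that $R$ has *index* $\alpha$ if $U$ has paths in $C^\gamma$ for all $\gamma<\alpha$ and, for some $c_R\ge0$,

$$\sup_t|C_h(t,t)-c_R|+\iint C_h(t,t')^2\,dt\,dt'=O(h^\delta).\tag{2.6}$$

Call $R$ *rough* if $c_R>0$. Polynomial kernels, and kernels of larger index, have index $\alpha$ with $c_R=0$.

In a *Gaussian chain model* on $G$, the $g_c$ are independent centered Gaussian fields whose covariances are finite sums of nonzero terms,

$$\sum_j\theta_{cj}\prod_{a\in\{c\}\cup pa(c)}R_{cja}(x_a,x_a'),\qquad\theta_{cj}>0,$$

where $R_{cja}$ has index $\alpha_{ca}$. We require the following.

- The support of $g_c$ in the supremum norm contains every continuous function of $x_c$, up to a constant.
- Some term of $g_c$ is rough in $x_c$.
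- For each arrow $a\to c$, some term of $g_c$ is rough in both $x_a$ and $x_c$.

The model is *balanced at $v$* if $\alpha_{vv}\le\alpha_{cv}$ for all children $c$. This holds, for instance, when each variable has the same index wherever it appears.

**Theorem 2.3.** *In a Gaussian chain model, the following hold almost surely.*

(a) *If the model is balanced at $v$, then R.1–R.4 hold at $v$, $N>0$, and $\beta(z)$ depends on exactly the coordinates $pa(v)$.*

(b) *Whether or not the model is balanced, $G$ is recovered by a rule that uses only $f$ and $r$.*

*Consequently, Gaussian chain models on different graphs induce mutually singular laws of $f$.*

**Proof.** (a) Take $\alpha=\alpha_{vv}$. Lemma A.2 gives R.1–R.3, with $\sigma$ Lebesgue measure and the nonrandom kernel

$$\Sigma(z,z')=\sum_j\theta_{vj}\,c_{R_{vjv}}\prod_{a\in pa(v)}R_{vja}(z_a,z_a').$$

The roughness requirements give R.4. The proof of Theorem 2.2, started from $g=0$ with this $\Sigma$, shows that $N$ and each $Q(z^1)-Q(z^0)$ are nonzero somewhere on the support of $g$. By Lemma A.3 they are nonzero almost surely.

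(b) Call $v$ *terminal* if

1. $\sup_z\|\ell_h^z\|=O(\|\ell_h\|)$;
2. $\beta_h(z)$ converges uniformly to a function $\beta(z)$;
3. the full conditional density $f(t|z)$ involves no coordinate of $z$ other than those on which $\beta$ depends.

We show that the terminal vertices are almost surely those without children.

Suppose first that the model is balanced at $v$. Conditions 1 and 2 hold by (2.4) and part (a). If $v$ has no children, condition 3 holds too.

If $v$ has a child $c$, choose a point of the support at which $g_c$ is a nonzero product of univariate functions, nonconstant in $x_v$ and in $x_c$, and all other $g$'s vanish. There some mixed difference of $\log f$ in $(x_v,x_c)$ is nonzero. By Lemma A.3 this difference is nonzero almost surely. Thus $f(t|z)$ involves $z_c$, and condition 3 fails.

Suppose next that the model is not balanced at $v$. Let $c$ be a child with the least index $\alpha=\alpha_{cv}$. With this $\alpha$, R.1–R.3 hold with $\Sigma=0$, so $\|\ell_h\|=o(h^\alpha)$.

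Under $f(z|t)dz$, the summands in braces in (2.4) are orthogonal, since each child's term has mean zero given its predecessors in a topological order. As $f$ is bounded above and below, there is $C>0$ with

$$h^{-2\alpha}\sup_z\|\ell_h^z\|^2\ge C^{-1}\iint\|W_c(\cdot,z)-W_c(\cdot,z^y)\|^2\,dz\,dy-o(1),$$

where $z^y$ is $z$ with $z_c$ replaced by $y$. A term of $g_c$ is rough in both $x_v$ and $x_c$, so Lemma A.2 gives the integral a positive limit. Condition 1 fails.

The rule is now as follows. Take the first terminal vertex, read its parents from $\beta$, integrate it out, and repeat. Integrating out a childless vertex leaves the Gaussian chain model on the remaining graph, so the rule returns $G$. It is measurable in $f$, which proves singularity. ∎

We next verify the assumptions in four settings. For an integer $0\le p<r$, let $\psi_p$ be the result of applying $D_h$ with $h=1$ to the truncated power $t_+^p$ on the real line. It is bounded, not identically zero, and supported on $[-r-1,0]$.

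**Example 2.1.** *Tensor product smoothing splines.* Let $B$ be Brownian motion. The reproducing kernel of $\int(g^{(m)})^2$ under the usual side conditions is the covariance of

$$U(t)=\int_0^1\frac{(t-s)_+^{m-1}}{(m-1)!}\,dB(s)-\{\text{a random polynomial of degree}<m\}.$$

This includes $R_{l1},R_{l2},R_{c1}$ and $R_{c2}$ of Gu (1995). For $r\ge m$ and $\alpha=m-1/2$,

$$h^{-\alpha}D_hU(t)=\frac{h^{-1/2}}{(m-1)!}\int\psi_{m-1}\Big(\frac{t-s}h\Big)\,dB(s).$$

Thus $C_h(t,t)$ is a positive constant, and $C_h(t,t')=0$ for $|t-t'|>(r+1)h$. The kernel is rough of index $m-1/2$.

Gu's linear and cubic constructions therefore give Gaussian chain models, when the polynomial terms have finite positive prior variances. If $G$ is complete and all ANOVA terms are kept, every positive continuous density is in the support of $f$. The $|V|!$ orderings then have the same support but mutually singular laws.

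To see the slope explicitly, take $X\to Y$ with linear splines, so that $g_Y$ has covariance $\theta_1R_{l1}^y+\theta_2R_{l1}^xR_{l1}^y$. The slope at $X$ is identically one. The slope at $Y$ is proportional to

$$\theta_1+\theta_2\int R_{l1}(x,x')\bar f(x')\,dx',\qquad\bar f(x)=\int_0^1f(x|y)\,dy.$$

This expression has second derivative $\theta_2(1-\bar f)$, so it is constant only if $\bar f\equiv1$.

**Example 2.2.** *Periodic splines of real order.* For $1/2<m\le r$, let

$$P_m(t,t')=2\sum_{k\ge1}k^{-2m}\cos2\pi k(t-t').$$

The associated process is in $C^\gamma$ on the circle for $\gamma<\alpha=m-1/2$. Here

$$C_h(t,t')=2h\sum_k\chi(kh)\cos2\pi k(t-t'),\qquad\chi(u)=\frac{|2\sin\pi u|^{2r}}{u^{2m}}\Big(\frac{\sin\pi u}{\pi u}\Big)^2.$$

The function $\chi$ is integrable and of bounded variation on $(0,\infty)$. Hence $C_h(t,t)=2\int\chi+O(h)$, and $\iint C_h^2=O(h)$ by Parseval's identity. So $P_m$ is rough of index $m-1/2$.

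**Example 2.3.** *Regression splines with distinct knots.* No prior is needed here. Let each $g_c$ be a tensor product polynomial spline (cf. Stone (1994)) of degree $p$, $2\le p<r$, with simple interior knots. Suppose that, on the axis of each $x_v$, $g_v$ has at least one knot and shares none with the $g_c$ of its children.

Up to a polynomial in $t$, $g_c=\sum_ja_{cj}(z)(t-\tau_{cj})_+^p$. With $\gamma=p$ and $\alpha=p+1/2$,

$$W_c(t,z)=h^{-1/2}\sum_ja_{cj}(z)\,\psi_p\{(t-\tau_{cj})/h\}.$$

R.1–R.3 follow with $e(h)=O(h)$. The measure $\sigma$ counts the knots of $g_v$, and $\Sigma(\tau_{vj},z,z')=a_{vj}(z)a_{vj}(z')\int\psi_p^2$. R.4 holds when some $a_{vj}$ is nonzero and each parent enters some $a_{vj}$. By Theorem 2.2 and Fubini's theorem, the slopes determine $G$ for Lebesgue almost all spline coefficients.

**Example 2.4.** *Independence without normality.* R.3 does not depend on Gaussian laws. Let the $g_c$ be independent. Suppose that almost surely R.1 holds and the maps $z\mapsto W_c(\cdot,z)\in L_2$ are equicontinuous as $h$ varies. Suppose also that, for each $z$,

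$$\iint\{EW_v(t,z)W_v(t',z)\}^2\,dt\,dt'=O(h^\delta).$$

Given $g_c$, the integral in R.3 has second moment $O(h^{\delta/2})$ by the Cauchy–Schwarz inequality. This is summable over dyadic $h$. The integral therefore tends to zero almost surely on a countable dense set of $(\phi,z,z')$. Equicontinuity and compactness give R.3.

## 3. Computation of the Slopes

The slopes can be estimated from counts. We allow hidden variables, so let $X_O$ be observed $n$ times independently, where $v\in O\subset V$. For a value $z$ of $X_{O\setminus v}$, write $\beta^O(z)=\beta(\lambda)$, where $\lambda$ is the point mass at $z$ times Lebesgue measure on the hidden coordinates. By (2.1), $\beta^O$ is a functional of the density of $X_O$.

Let $h$ be the largest dyadic value not exceeding $n^{-1/(2r+1)}$, and let $K=\lceil\exp\sqrt{\log n}\rceil$. Divide the domain of $X_{O\setminus v}$ into cubes $C$ of side $1/K$. Put

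$$\hat\ell^C(t)=\Delta\log\max\big(1,\ \#\{i:X_{iv}\in[t,t+h],\ X_{i,O\setminus v}\in C\}\big).$$

Define $\hat\ell$ in the same way with no restriction to $C$, and set $\hat\beta(C)=\langle\hat\ell,\hat\ell^C\rangle/\|\hat\ell\|^2$. The integrands are step functions, so the integrals are finite sums.

Let $\hat P_v$ consist of those $u$ for which $|\hat\beta(C)-\hat\beta(C')|>1/\log n$ for two cubes that differ only in coordinate $u$.

**Theorem 3.1.** *Assume R.1–R.3 at $v$, with $N>0$, $e(h)=O(h^\delta)$, and $f$ and $\Sigma$ Hölder continuous. With probability one, for all large $n$, $\hat P_v$ is the set of coordinates on which $\beta^O$ depends.*

*In particular, if $O=V$, the sets $\hat P_v$ eventually give $G$ for almost every $f$ from a Gaussian chain model balanced at every vertex, and for almost all coefficients in Example 2.3.*

**Proof.** Let $\lambda_C$ be uniform on $C$ and on the hidden coordinates. The expected counts are of order $nhK^{1-|O|}$, and $\Delta$ applied to their logarithm gives $\ell_h^{\lambda_C}$.

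Put $\eta=h^{(r+\alpha)/2}$, and bracket each window between two intervals with endpoints on a grid of mesh $\eta h$. There are polynomially many brackets and cubes. Moreover,

$$\eta^2nhK^{1-|O|}\asymp h^{\alpha-r}K^{1-|O|}$$

exceeds a positive power of $n$. By Chernoff's inequality and the Borel–Cantelli lemma, all counts almost surely have relative error $O(\eta)$, uniformly in $t$ and $C$. Hence

$$h^{-\alpha}\sup_{t,C}|\hat\ell^C(t)-\ell_h^{\lambda_C}(t)|=O(h^{(r-\alpha)/2}),$$

and likewise for $\hat\ell$.

Theorem 2.1 and the $L_2$ bounds in (2.4) now give $\hat\beta(C)=\beta(\lambda_C)+O(h^\delta)$. By Hölder continuity, $\beta(\lambda_C)=\beta^O(z)+O(K^{-\delta})$ for $z\in C$. Both errors are $o(1/\log n)$, while the threshold tends to zero. This proves the first assertion. The second follows from Theorem 2.3(a), Lemma A.2 and Example 2.3. ∎

There is also a Bayesian consequence, which does not need balance. Put positive prior probabilities on finitely many Gaussian chain models with distinct graphs. The infinite sample determines $f$, and hence $G$. By martingale convergence, the posterior probability of the true graph tends to one almost surely under the prior.

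## 4. Applications

### 4.1. Hidden variables: The back-door criterion

Let $O=\{v,u\}\cup A$, where $v$ is a treatment, $u$ is a response, and the covariates $A$ include no descendant of $v$. A *back-door path* is a path from $v$ to $u$ whose first arrow points into $v$. If $A$ blocks all such paths in the sense of d-separation, adjustment for $X_A$ gives the causal effect (Pearl (2009), Theorem 3.3.2). This condition involves hidden variables and is ordinarily assumed.

Say that a model has *all pairwise terms* if, up to functions of $x_{pa(c)}$, the support of each $g_c$ contains all sums $k_0(x_c)+\sum_{a\in pa(c)}k_a(x_c,x_a)$ of continuous functions. In Example 2.1 it suffices to keep the main effects and the full two-factor interactions along the arrows.

**Theorem 4.1.** *Consider a Gaussian chain model with all pairwise terms that is balanced at $v$, and let $O$ be as above. Almost surely, $\beta^O(z)$ is free of $z_u$ if and only if $A$ blocks every back-door path from $v$ to $u$.*

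**Proof.** We have $N>0$ almost surely, and (2.3) gives

$$N\beta^O(z)=\int_0^1E\{q(t,X_{pa(v)})\mid X_v=t,\ X_{A\cup u}=z\}\,dt.\tag{4.1}$$

If $A$ blocks the back-door paths, then $u\notin pa(v)$ and $X_u$ is independent of $X_{pa(v)\setminus A}$ given $(X_v,X_A)$ (Pearl (2009), Section 11.3.3). So (4.1) is free of $z_u$.

Conversely, suppose that an open back-door path begins $v\leftarrow p$. Then $p\notin A$. Suppose also that (4.1) is free of $z_u$ with positive probability. By Lemma A.3, its right side, with $\Sigma$ fixed, is free of $z_u$ throughout the support of $g$. We derive a contradiction.

Either $p=u$, or $p$ and $u$ are d-connected given $A$ in $G-v$; here we use that $A$ contains no descendant of $v$. Every d-connection is realized as a conditional dependence in some linear Gaussian model on the graph (Spirtes, Glymour and Scheines (2000), Theorem 3.2). In either case, then, there is such a model $\xi$ on $G-v$ in which the law of $\xi_p$ given $\xi_{A\cup u}$ depends on $\xi_u$.

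Truncate each conditional density to $[-L,L]$ and renormalize. As $L\to\infty$, the joint density and its margins converge in $L_1$, so the dependence persists for some $L$. Fix that $L$ and rescale to $[0,1]$.

For increasing diffeomorphisms $T_a$ of $[0,1]$, let $X_a=T_a(\xi_a)$, and let $X_v$ be uniform and independent of the rest. This law arises from the support of $g$. Therefore, with $\xi'$ an independent copy of $\xi$,

$$E\{\Sigma(T\xi,T\xi')\mid\xi_{A\cup u}=\zeta\}\quad\text{is free of }\zeta_u.\tag{4.2}$$

For $\zeta$ in the open cube, bounded convergence extends (4.2) to pointwise limits of the $T_a$ on $(0,1)$.

Take $z^0,z^1$ from (2.2) for the parent $p$, with $z_p^0<z_p^1$, and write $\Sigma_{ij}=\Sigma(z^i,z^j)$. Let $T_a\equiv z_a^0$ for $a\ne p$. Let $T_p$ equal $z_p^0$ up to a point $s$ and $z_p^1$ beyond it. Apart from a constant, the expectation in (4.2) becomes

$$\big\{\Sigma_{10}-\Sigma_{00}+P(\xi_p>s)(\Sigma_{00}-2\Sigma_{01}+\Sigma_{11})\big\}\,P(\xi_p>s\mid\xi_{A\cup u}=\zeta).$$

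The first factor vanishes for at most one $s\in(0,1)$. Thus the conditional law of $\xi_p$ is free of $\zeta_u$, a contradiction. ∎

For example, suppose that only $X$ and $Y$ are observed, in such a model balanced at both. If $X$ causes $Y$ without confounding, the slope at $X$ is constant and that at $Y$ is not. If $Y$ causes $X$ without confounding, the reverse holds. If a hidden common cause confounds them, neither slope is constant.

### 4.2. Two variables: The boundary of identifiability

Our Gaussian chain models make the interactions of $g_c$ at least as rough in $x_c$ as its main effect. Some condition of this kind is necessary, and in the following model the exact one can be found.

Let $m_0,m>1/2$. Let $\xi(x)$, $\eta(y)$ and $w(x,y)$ be independent centered Gaussian fields with covariances $P_{m_0}$, $P_{m_0}$ and $P_m\otimes P_m$. Let $\Pi_\to$ and $\Pi_\leftarrow$ be the laws of

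$$\frac{e^{\xi(x)}}{\int e^\xi}\,\frac{e^{\eta(y)+w(x,y)}}{\int e^{\eta+w(x,\cdot)}}\qquad\text{and}\qquad\frac{e^{\eta(y)}}{\int e^\eta}\,\frac{e^{\xi(x)+w(x,y)}}{\int e^{\xi+w(\cdot,y)}}.$$

**Theorem 4.2.** *If $m\le m_0+1/2$, then $\Pi_\to$ and $\Pi_\leftarrow$ are mutually singular. If $m>m_0+1/2$, they are mutually absolutely continuous, and no sequence of tests between them has both error probabilities tending to zero.*

**Proof.** Put $\alpha=m-1/2$, and take $r\ge m$. As in Lemma A.2, $w(\cdot,y)$ is bounded in $C^\gamma$ on the circle, uniformly in $y$, for every $\gamma<\alpha$.

Suppose that $m_0<\alpha$. Then $\log\int e^{\eta+w(x,\cdot)}$ is in $C^\gamma$ for some $\gamma>m_0$. After centering, it lies in the periodic Sobolev space of order $m_0$, which is the Cameron–Martin space of $\xi$. Translation by an element of that space preserves null sets (Bogachev (1998), Chapter 2).

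Conditioning on $(\eta,w)$ shows that $\Pi_\to$ is equivalent to the law of $e^{\xi+\eta+w}/\iint e^{\xi+\eta+w}$. By symmetry, so is $\Pi_\leftarrow$. A rejection probability that tends to zero in $\Pi_\to$-probability therefore does so in $\Pi_\leftarrow$-probability.

Suppose now that $m\le m_0+1/2$. Under either law, $\omega(t)=w(t,1/2)-w(t,0)$ equals $\log f(t,1/2)-\log f(t,0)$ up to a constant. With $f_X$ the marginal density and differences taken on the circle,

$$T_h=h^{-2\alpha}\int_0^1(D_h\log f_X)(D_h\omega)\,dt$$

is thus one and the same functional of $f$ under both laws. Let $\bar T_J$ be its average over $h=2^{-1},\dots,2^{-J}$.

Under $\Pi_\to$, $\log f_X=\xi$ up to a constant. Fourier expansion gives

$$\bar T_J=\frac1J\sum_{k\ge1}U_k\,k^{m-m_0-1}\sum_{j\le J}k2^{-j}\chi(k2^{-j}),\tag{4.3}$$

where the $U_k$ are independent and identically distributed, with mean zero and finite variance. Since $u\chi(u)\le C\min(u,1/u)$, the inner sum is at most $C\min(1,2^J/k)$. The variance of (4.3) is therefore at most

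$$CJ^{-2}\sum_kk^{-1}\min(1,2^J/k)^2=O(1/J).$$

So $\bar T_J\to0$ in probability.

Under $\Pi_\leftarrow$, $\log f_X=\xi+M$ up to a constant. Here $M(t)=\log\int e^{w(t,y)}\lambda(dy)$, for a random probability measure $\lambda$ whose tilt by $e^{w(t,\cdot)}$ is $f(y|t)dy$. The contribution of $\xi$ to $\bar T_J$ is again (4.3).

By Lemmas A.1 and A.2, used as in Theorem 2.1, the contribution of $M$ to $T_h$ converges almost surely to

$$\Lambda=c_{P_m}\iint\{P_m(1/2,y)-P_m(0,y)\}f(y|t)\,dy\,dt.$$

The arc on which the differences wrap around the circle adds $O(h^{1+2\gamma-2\alpha})$, which is negligible for $\gamma$ near $\alpha$.

When $\xi=w=0$ and $e^\eta$ is concentrated near $1/2$, we have $\Lambda>0$. Lemma A.3 gives $\Lambda\ne0$ almost surely. Along a subsequence, $\bar T_J$ thus tends almost surely to zero under one law and to a nonzero limit under the other. ∎

## 5. Discussion

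The asymmetry comes from the normalizing integral in the logistic conditional density transform. That integral is a function of the parents alone, but it inherits the roughness of the interaction. It cancels the child's contribution to the parents' marginal density, and generically no such cancellation occurs in the other direction. The usual tensor product construction gives main effects and interactions the same order, which places it on the identifiable side of Theorem 4.2.

The conclusions are generic and not uniform. In Example 2.1, every positive continuous density can be approximated by typical densities of every ordering, so no sample size suffices for all $f$. Infinitely smooth conditional densities violate R.4, and a singularity shared by two conditional densities can violate R.3. A causal reading of the slopes therefore rests on a substantive assumption of unrelated, finite roughness.

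Two questions remain open here. The tuning in Section 3 was chosen to prove consistency, and we make no claim about its efficiency. Theorem 4.1 detects confounding, but it does not determine the direction or size of an effect that is confounded.

## Appendix: Technical Lemmas

**Lemma A.1.** *Let $L(\cdot,z)$ be bounded in $C^\gamma$ uniformly in $z$, where $\gamma\le r$, and let $\kappa=\min(r,\gamma+1,2\gamma)$. For a probability measure $\lambda$, put*

$$M(t)=\log\int e^{L(t,z)}\lambda(dz),\qquad\mu_t(dz)=e^{L(t,z)-M(t)}\lambda(dz).$$

*Then $M$ and $e^{L-M}$ are bounded in $C^\gamma$. Uniformly in $t$ and $\lambda$, both $D_hM(t)$ and $\Delta\log\int_0^1e^{M(t+sh)}ds$ equal*

$$\int D_hL(t,z)\,\mu_t(dz)+O(h^\kappa).$$

**Proof.** The Hölder bounds follow from the product and chain rules. We first show that

$$\Delta M(t_0)=\int\Delta L(t_0,z)\,\mu_{t_0}(dz)+O(h^\kappa).\tag{A.1}$$

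Put $\rho(t)=M(t)-\int L(t,z)\mu_{t_0}(dz)$ on $[t_0,t_0+rh]$. If $\gamma\le1$, then $H=L(t,\cdot)-L(t_0,\cdot)=O(h^\gamma)$, and

$$\rho(t)-\rho(t_0)=\log\int e^Hd\mu_{t_0}-\int H\,d\mu_{t_0}=O(h^{2\gamma}).$$

If $\gamma>1$, write $k=e^{L-M}$, so that

$$\rho'(t)=\int\partial_tL(t,z)\{k(t,z)-k(t_0,z)\}\,\lambda(dz).$$

The first factor is a polynomial in $t-t_0$ plus $O(h^{\gamma-1})$. The second is a polynomial with no constant term plus $O(h^\gamma)$. All coefficients are bounded. Thus $\rho$ is a polynomial with bounded coefficients plus $O(h^{\gamma+1})$, and $\Delta\rho(t_0)=O(h^r+h^{\gamma+1})$. This proves (A.1).

Now $\Delta L=O(h^\gamma)$ and $d\mu_{t+sh}/d\mu_t=1+O(h^{\gamma\wedge1})$. Averaging (A.1) over $t_0=t+sh$ gives the assertion for $D_hM$.

Finally, apply (A.1) to $M(t+sh)$, with $s$ in the role of $z$ and Lebesgue measure in the role of $\lambda$. The tilted measure has density $1+O(h^{\gamma\wedge1})$, so $\Delta\log\int e^{M(t+sh)}ds=D_hM(t)+O(h^\kappa)$. ∎

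**Lemma A.2.** *Let finitely many independent centered Gaussian fields $g_c$ have covariances that are finite sums $\sum_jR_{cj}(t,t')S_{cj}(z,z')$. Suppose that the $R_{cj}$ have index $\alpha$ and the $S_{cj}$ are Hölder continuous covariance kernels. Almost surely, the fields are Hölder continuous, R.1 holds for all $\gamma<\alpha$ close to $\alpha$, and*

$$\int\phi(t)W_c(t,z)W_{c'}(t,z')\,dt=1_{\{c=c'\}}\sum_jc_{R_{cj}}S_{cj}(z,z')\int_0^1\phi+O(h^\delta),$$

*uniformly in $z,z'$ and in $\phi$ in the unit ball of $C^1$.*

Kernels with an index are Hölder continuous, because Gaussian norms have finite moments. The lemma therefore applies to Gaussian chain models.

**Proof.** Write each field as a sum of independent terms. For a term with covariance $R\otimes S$, the increment between $z$ and $z'$ is distributed as the process with covariance $R$, multiplied by $\{S(z,z)-2S(z,z')+S(z',z')\}^{1/2}$. Kolmogorov's criterion makes $z\mapsto g_c(\cdot,z)$ Hölder continuous into $C^\gamma$ for each $\gamma<\alpha$.

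Let $Y(t,z,z')$ be $\int_0^tW_c(s,z)W_{c'}(s,z')ds$ minus its mean. The Gaussian fourth moment formula and (2.6) give $EY^2=O(h^{\delta_0})$ for some $\delta_0>0$. Since $Y$ is quadratic in Gaussian variables, its $L_p$ norm is $O(h^{\delta_0/2})$ for every $p$.

Almost surely, $Y$ has Hölder constant $O(h^{-2\alpha})$ in $(t,z,z')$. A grid with polynomially many points in $1/h$ therefore approximates its supremum to within $O(h^{\delta_0/4})$. Markov's inequality with large $p$ and the Borel–Cantelli lemma give $\sup|Y|=O(h^{\delta_0/4})$.

The mean is zero for $c\ne c'$, and is given by (2.6) for $c=c'$. Integration by parts against $\phi$ proves the display. Taking $\phi=1$ gives the $L_2$ bound in R.1. ∎

The last lemma is a standard zero-one law, included for completeness.

**Lemma A.3.** *Let $g$ be a centered Gaussian element of a separable Banach space. Let $F$ be continuous, real analytic on every line, and nonzero somewhere on the support of $g$. Then $F(g)\ne0$ almost surely.*

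**Proof.** Choose nonzero Cameron–Martin vectors $k_1,k_2,\dots$ that are dense in the support; the case $g=0$ is trivial. By continuity, every zero of $F$ in the support lies in one of the sets

$$E_i=\{x:F(x)=0,\ F(x+k_i)\ne0\}.$$

By analyticity, $E_i$ meets each line parallel to $k_i$ in at most countably many points. Write $g=\zeta k_i+g'$, with $\zeta$ a nondegenerate normal variable independent of $g'$. Conditioning on $g'$ gives $P(g\in E_i)=0$. ∎
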